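# Similarity based Retrieval with Automata Queries: a Double Exponential Algorithm and a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Sistla defined a semantic distance between a database sequence and a query that ignores the positions on which the query does not depend. For a non-deterministic automaton with $m$ states and a sequence of length $n$, his algorithm is triple exponential in $m$, and it is quadratic in $n$ for the finite norms. This paper computes the distance, for every fixed norm and alphabet, with $2^{O(2^m/\sqrt m)}\cdot n$ arithmetic operations. Under the Exponential Time Hypothesis (ETH), the exponent $2^m/\sqrt m$ is optimal up to a constant factor among algorithms polynomial in $n$, even over two letters.

Without any hypothesis, the language underlying the distance needs $2^{\Theta(2^m/\sqrt m)}$ non-deterministic states and $2^{2^{\Theta(2^m/\sqrt m)}}$ deterministic states in the worst case. The algorithm extends to regular expressions, and to temporal logic when a wild card stands for either truth value of a proposition. Lower bounds under ETH are given for both.

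## 1 Introduction

Similarity based retrieval ranks the sequences in a database by how nearly they satisfy a query. Sistla [Si05] developed such rankings for queries written as automata, temporal formulas and regular expressions. Each database state satisfies each atomic query to some degree, and the shortfalls along a sequence are combined by a normalized vector norm $F_k$, where $k\in\{1,2,\ldots,\infty\}$.

For example, suppose that each reading of a sensor is "high" or "low" to some degree, and that the query asks for the last reading to be high. The earlier readings should have no effect on the answer. The second semantic distance of [Si05], called $distance_2$, achieves this with wild cards. It compares the database sequence with the most general patterns all of whose instances satisfy the query, and it averages only over the positions that a pattern specifies. We call these the *prime* patterns.

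Lemma 3.4 of [Si05] computes this distance, for an automaton with $m$ states and a sequence of length $n$, in time $O(2^{2^{2^{2m}}}n^2)$ for finite $k$ and $O(2^{2^{2^{2m}}}n)$ for $k=\infty$. No lower bound is given there, and we know of no later improvement.

We give an algorithm that, for every fixed $k$ and over an alphabet $\Delta$, uses
$$2^{O(2^m/\sqrt m)}\cdot|\Delta|\cdot n$$
arithmetic operations (Theorem 3.3). This removes one exponential and, for finite $k$, a factor of $n$. Under ETH, no algorithm runs in time $2^{o(2^m/\sqrt m)}n^{O(1)}$. This holds even if $\Delta$ has two letters and the task is only to decide whether the distance is zero (Theorem 3.5).

The algorithm builds an unambiguous automaton for the prime patterns. We prove unconditionally that its size is optimal among non-deterministic automata, up to the constant in the exponent. We also prove that deterministic automata need triple exponential size in the worst case (Theorem 3.6). The construction in [Si05] ends with a determinization, so a better analysis of it could not have removed the third exponential.

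For a temporal formula of length $\ell$, with a wild card standing for either truth value of a proposition, both time bounds hold with $\ell$ in place of $m$. One may additionally require the similarity values of a proposition and its negation to add up to one. The lower bound for computing the distance then persists for every finite $k$, while the case $k=\infty$ becomes single exponential. For regular expressions we obtain the same upper bound and, under ETH, a lower bound of $2^{2^{\Omega(\ell)}}$.

Section 2 fixes the notation. Sections 3, 4 and 5 treat automata, temporal logic and regular expressions. Section 6 describes earlier work and the ideas taken from it, and Section 7 concludes.

## 2 Definition and Notation

We use the distance measures of [Si05]. Let $\Delta$ be a finite non-empty set of *letters*, or atomic queries, and let $\phi\notin\Delta$ be the wild card. A *pattern* is a sequence over $\Delta\cup\{\phi\}$. The number of positions of a pattern $\alpha$ that hold letters is $elength(\alpha)$. For patterns of equal length, $\alpha\le\beta$ means that $\beta_i\in\{\alpha_i,\phi\}$ for all $i$. A *completion* of $\alpha$ is a sequence $w\in\Delta^*$ with $w\le\alpha$.

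For $L\subseteq\Delta^*$, $closure(L)$ is the least superset of $L$ that contains $\alpha\phi\beta$ whenever it contains $\alpha a\beta$ for all $a\in\Delta$. We call its members the *implicants* of $L$. The maximal implicants under $\le$ are *prime*. They form the language $prime(L)$, written $maximal(closure(L))$ in [Si05].

A database sequence $d=(d_0,\ldots,d_{n-1})$, with $n\ge1$, is given by its similarity values $simval(d_i,a)\in[0,1]$ for $a\in\Delta$. Put $cost_i(a)=1-simval(d_i,a)$ and $cost_i(\phi)=0$. For a pattern $\alpha$ of length $n$ and a positive integer $k$,
$$dist(d,\alpha,F_k)=\left(\frac{\sum_i cost_i(\alpha_i)^k}{elength(\alpha)}\right)^{1/k},\qquad dist(d,\alpha,F_\infty)=\max_i cost_i(\alpha_i).$$
Both values are $0$ for $\alpha=\phi^n$. For a set $M$ of patterns, $distance_1(d,M,F_k)$ is the least value of $dist(d,\alpha,F_k)$ over the $\alpha\in M$ of length $n$. It is $\infty$ if there is no such pattern. Finally,
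$$distance_2(d,L,F_k)=distance_1(d,prime(L),F_k).$$

**LEMMA 2.1:** For every $L\subseteq\Delta^*$ the following hold.

1. A pattern is an implicant iff all its completions are in $L$. In particular, every pattern below an implicant is an implicant.
2. An implicant is prime iff no replacement of a single letter by $\phi$ gives an implicant.
3. $distance_2(d,L,F_\infty)=distance_1(d,closure(L),F_\infty)$. For every $k$, $distance_2(d,L,F_k)=0$ iff some implicant of length $n$ has cost zero at all positions.

**Proof:** The set of patterns whose completions all lie in $L$ contains $L$ and is closed under the rule defining $closure(L)$. Conversely, each such pattern is in $closure(L)$, by induction on its number of wild cards. This proves part 1.

If $\alpha<\beta$ and $\beta$ is an implicant, then some single replacement in $\alpha$ gives a pattern $\le\beta$, which is an implicant. This proves part 2.

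Part 3 holds because every implicant lies below a prime one, and replacing letters by $\phi$ increases no cost. $\Box$

For finite $k$, inserting a wild card can increase the average cost. So primality cannot be ignored for these norms.

Let $W(m)=\binom{m}{\lfloor m/2\rfloor}$. Then $W(m)=\Theta(2^m/\sqrt m)$ and $m\le W(m)\le W(m+1)\le2W(m)$. An *up-set* on a set $Q$ is a family of subsets of $Q$ that is closed under taking supersets. We write ${\uparrow}X$ for the least up-set containing the family $X$. Hansel [Ha66] proved that there are at most $3^{W(m)}$ up-sets on a set with $m$ elements.

In upper bounds $k$ is fixed, and each arithmetic operation or comparison takes unit time. For finite $k$ we compute the $k$-th power of the distance exactly and take one root at the end.

Lower bounds on time refer to Turing machines. We use two standard consequences of ETH and the sparsification lemma ([IPZ01]; see also [C+15, Chapter 14]). There is a $\delta>0$ such that neither satisfiability of 3-CNF formulas with $K$ clauses nor vertex cover in graphs with $K$ edges and no isolated vertices can be decided in time $O(2^{\delta K})$.

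## 3 Automata

Automata are non-deterministic unless stated otherwise, and may have several initial states. We write $|\mathcal A|$ for the number of states of $\mathcal A$, and $Size(\mathcal A)$ for the number of its states and transitions. Distances to $\mathcal A$ are distances to its language $L(\mathcal A)$. An automaton is *unambiguous* if no input has two accepting runs.

To cover temporal logic later, we use a more general device. A *monotone machine of period $r$* consists of:

- a finite set $Q$ and a subset $Final\subseteq Q$;
- an up-set $Acc$ on $Q$;
- inclusion preserving maps $\rho_{j,a}:2^Q\to2^Q$, for $j\in\mathbb Z_r$ and $a\in\Delta$.

It accepts $w_0\cdots w_{n-1}$ iff
$$\rho_{0,w_0}\circ\rho_{1,w_1}\circ\cdots\circ\rho_{n-1,w_{n-1}}(Final)\in Acc,$$
where the first subscripts are read modulo $r$. For $r=1$ this is an alternating automaton [CKS81] with positive transition formulas, evaluated from right to left.

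An ordinary automaton is such a machine with $r=1$. Let $\rho_{0,a}(S)$ be the set of states having an $a$-transition into $S$, and let $Acc$ consist of the sets that contain an initial state.

**Algorithm for computing the distance**

Primality imposes one condition for every letter of a pattern. The next lemma checks all of them using one summary of the prefix and one guessed summary of the suffix.

**LEMMA 3.1:** Let $L$ be accepted by a monotone machine of period $r$ with $|Q|=m$. Then $prime(L)$ is accepted by an unambiguous automaton $\mathcal H$ with at most $r\cdot9^{W(m)}$ states. It can be built from the tables of the machine in time $r^{O(1)}2^{O(W(m))}|\Delta|$.

**Proof:** Put $[a]=\{a\}$ for $a\in\Delta$, and $[\phi]=\Delta$. For up-sets $U,V$ and a symbol $c\in\Delta\cup\{\phi\}$, define the up-sets
$$fwd_{j,c}(U)=\{S:\rho_{j,a}(S)\in U\text{ for all }a\in[c]\},$$
$$bwd_{j,c}(V)={\uparrow}\{\rho_{j,a}(S):S\in V,\ a\in[c]\}.$$
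For a pattern $\alpha$ of length $n$, let
$$U_0=Acc,\quad U_{i+1}=fwd_{i,\alpha_i}(U_i),\qquad V_n={\uparrow}\{Final\},\quad V_i=bwd_{i,\alpha_i}(V_{i+1}).\tag{1}$$
Let $w$ range over the completions of $\alpha$. Induction and the monotonicity of the maps give
$$U_i=\{S:\rho_{0,w_0}\circ\cdots\circ\rho_{i-1,w_{i-1}}(S)\in Acc\text{ for all }w\},$$
$$V_i={\uparrow}\{\rho_{i,w_i}\circ\cdots\circ\rho_{n-1,w_{n-1}}(Final):w\text{ a completion of }\alpha\}.$$
The prefix and the suffix are completed independently, and $U_i$ is an up-set. Hence, for each $i$,
$$\alpha\text{ is an implicant}\iff V_i\subseteq U_i.\tag{2}$$
Replacing $\alpha_i$ by $\phi$ changes neither $U_i$ nor $V_{i+1}$. Applying (2) to the new pattern gives
$$\alpha\text{ with }\phi\text{ at position }i\text{ is an implicant}\iff bwd_{i,\phi}(V_{i+1})\subseteq U_i.\tag{3}$$

The states of $\mathcal H$ are the triples $(j,U,V)$, where $j\in\mathbb Z_r$ and $V\subseteq U$ are up-sets. A state is initial if $j=0$ and $U=Acc$. It is final if $V={\uparrow}\{Final\}$. There is a transition $(j,U,V)\to_c(j+1,U',V')$ iff

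- $U'=fwd_{j,c}(U)$ and $V=bwd_{j,c}(V')$, and
- either $c=\phi$ or $bwd_{j,\phi}(V')\not\subseteq U$.

An accepting run on $\alpha$ must satisfy (1), so the only candidate is the sequence of triples $(i\bmod r,U_i,V_i)$. By (2), these triples are states iff $\alpha$ is an implicant. By (3) and Lemma 2.1(2), they then form a run iff $\alpha$ is prime.

Hansel's bound gives the number of states. All up-sets can be listed in time $2^{O(W(m))}$ by starting with the empty family, adding one set at a time, and keeping only new up-sets. Each possible transition is tested in time $2^{O(m)}$. $\Box$

It remains to minimize an average whose denominator depends on the pattern. The algorithm of [Si05] stores one value for each denominator, which takes quadratic time. We use parametric search [Me79] with contraction of the instance, in the manner of [FS97, FZ17]. We give the full argument because the dependence on $|\mathcal H|$ must be polynomial.

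**LEMMA 3.2:** For an automaton $\mathcal H$ over $\Delta\cup\{\phi\}$ and each fixed $k\le\infty$, the value $distance_1(d,\mathcal H,F_k)$ can be computed in time $O(n\cdot(Size(\mathcal H)+|\mathcal H|^4))$.

**Proof:** For $k=\infty$ we use the recurrence of [Si05, Lemma 3.1]. Let $D_n(q)$ be $0$ for final $q$ and $\infty$ otherwise. Let $D_i(q)$ be the minimum of $\max\{cost_i(c),D_{i+1}(q')\}$ over the transitions $q\to_cq'$. The answer is the least $D_0(q)$ with $q$ initial.

Now let $k$ be finite. If no pattern of length $n$ is accepted, return $\infty$. If $\phi^n$ is accepted, return $0$. Both tests take time $O(n\cdot Size(\mathcal H))$.

Otherwise write $C(\alpha)=\sum_i cost_i(\alpha_i)^k$. We need the minimum $\lambda^*$ of $C(\alpha)/elength(\alpha)$ over the accepted patterns of length $n$. All the denominators are positive. Therefore
$$g(\lambda)=\min_\alpha\bigl(C(\alpha)-\lambda\cdot elength(\alpha)\bigr)$$
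has the same sign as $\lambda^*-\lambda$.

Split each state into two copies, one entered only on $\phi$ and the other only on letters. Let $s=2|\mathcal H|$. Let $M_i(\lambda)$ be the $s\times s$ matrix whose $(q,q')$ entry is the minimum of $cost_i(c)^k-\lambda\cdot elength(c)$ over the transitions $q\to_cq'$. Because of the splitting, each entry is $\infty$ or a single affine function of $\lambda$. The value $g(\lambda)$ is the least initial-to-final entry of the $(\min,+)$ product $M_0(\lambda)\cdots M_{n-1}(\lambda)$.

We maintain an open interval $J$ containing $\lambda^*$, a partition of the positions into $t$ consecutive blocks, and one matrix per block. The following invariant holds.

- Each finite entry is an affine function, namely the weight of some path across the block between the two states.
- On $J$, the matrix of a block equals the product of the $M_i$ in that block.

Initially $J=\mathbb R$ and $t=n$. For $\lambda\in J$, vector-matrix products evaluate $g(\lambda)$ in time $O(ts^2)$. While $t\ge2$, we perform the following round.

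1. Form $h=\lfloor t/2\rfloor$ disjoint pairs of adjacent blocks. Each entry of the product of a pair is a minimum of at most $s$ affine functions. For each entry, list the points at which two of these functions with different slopes are equal. There are at most $hs^4$ points in total, counted with multiplicity.
2. While more than $h/2$ listed points lie in $J$, evaluate $g$ at the median $\mu$ of those points. If $g(\mu)=0$, stop with $\lambda^*=\mu$. Otherwise replace $J$ by the component of $J\setminus\{\mu\}$ that contains $\lambda^*$.
3. At least $h/2$ pairs now have no listed point in $J$. For such a pair, each entry of the product agrees throughout $J$ with one of its affine functions. Find it by comparing the functions at any point of $J$, and merge the two blocks.

Each evaluation in step 2 at least halves the number of points in $J$, so there are $O(\log s)$ evaluations. With linear time selection [B+73], the round takes time $O(ts^4)$. It preserves the invariant and leaves at most $t-h/2\le5t/6$ blocks. All the rounds together therefore take time $O(ns^4)$.

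When $t=1$, each finite initial-to-final entry has the form $C(\alpha)-\lambda\cdot elength(\alpha)$ for an accepted $\alpha$. Its root is at least $\lambda^*$. One of these entries vanishes at $\lambda^*$, because $\lambda^*\in J$ and $g(\lambda^*)=0$. So $\lambda^*$ is the least of their roots. $\Box$

Every coefficient in this algorithm is an integer of absolute value at most $n$, or a sum of at most $n$ of the numbers $cost_i(a)^k$. If the similarity values have $b$ binary digits, fractions with $O(kb+\log n)$ bits suffice throughout.

**THEOREM 3.3:** Let $\mathcal A$ be an automaton over $\Delta$ with $m$ states, and let $d$ have length $n$. For each fixed $k\in\{1,2,\ldots,\infty\}$, the value $distance_2(d,\mathcal A,F_k)$ can be computed in time $2^{O(2^m/\sqrt m)}\cdot|\Delta|\cdot n$.

**Proof:** Tabulate the monotone machine of $\mathcal A$ in time $2^{O(m)}|\Delta|$. Construct $\mathcal H$ by Lemma 3.1 and apply Lemma 3.2. $\Box$

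**Lower bounds**

Both lower bounds use one family of automata over $\{0,1\}$. To match the exponent $W(m)$, these automata must handle subsets of a $p$-element set with only $p+O(1)$ states.

Call $p$ *admissible* if $p\ge4$ and $11$ does not divide $p$. A *program* is a sequence of instructions, each having a type and a data bit $b$. Instruction number $t$, counted from zero, has *address* $j=t\bmod p$. A program acts on a set $S\subseteq\mathbb Z_p$, initially empty, and on three bits $e$, $v$ and $flag$, initially $0$. It may raise an *alarm*.

| Type | Name | Effect |
|---|---|---|
| 1 | skip | None. |
| 2 | load | Set $e:=b$. |
| 3 | select | Set $v:=b$. If $b=e=1$, set $flag:=1$. |
| 4 | put | If $v=1$, insert $j$ into $S$. |
| 5 | check | Raise an alarm if $flag=0$. In any case, set $flag:=0$. |
| 6, 7 | $\text{check}_z$, for $z=0,1$ | Raise an alarm if $flag=0$ and $e=z$. In any case, set $flag:=0$. |
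| 8 | test | If $b=1$, set $flag:=1$. If $b=1$ and $j\in S$, raise an alarm. |

The *header* of type $\tau\le7$ is $0^\tau10^{9-\tau}$, and that of type 8 is $0^811$. An instruction is coded by a block of $11$ symbols, consisting of its header followed by its data bit. The code of a program is the concatenation of its blocks.

Distinct headers differ in at least two positions. Every block begins with $0$, and a block of type at most 7 contains at most two ones. Hence $111$ occurs in a code exactly at the ends of the test blocks with data bit $1$.

**LEMMA 3.4:** There is a constant $\gamma$ such that, for every admissible $p$, some automaton $\mathcal A_p$ over $\{0,1\}$ with $p+\gamma$ states has the following properties.

1. It accepts the code of a program iff the program raises an alarm.
2. If all select instructions of a program have data bit $0$, it rejects every sequence obtained from the code by flipping one header symbol.

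**Proof:** The automaton starts in a deterministic *control* part, which does not depend on $p$. This part stores $e$, $v$, $flag$, the portion of the current block read so far, and whether an instruction of type 5, 6 or 7 has raised an alarm. It has no transition on a symbol that makes the current header invalid. Its final states are those at the end of a block in which an alarm is on record.

We add states $q_0,\ldots,q_{p-1}$, with transitions from $q_i$ to $q_{(i+1)\bmod p}$ on both letters. On the last symbol of a put block with $v=1$, the control has an additional transition to $q_3$. From $q_0$, a path labelled $111$ through two new states leads to a new final state, which loops on both letters.

Suppose that a run on a code enters the cycle at the end of block $t$. Just before the last three symbols of a later block $t'$, its index in the cycle is
$$3+11(t'-t)-3\equiv11(t'-t)\pmod p.$$
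This is zero iff $t$ and $t'$ have the same address. So an accepting run through the cycle exists iff a put with $v=1$ is followed by a test with data bit $1$ at the same address. These are exactly the alarms raised by tests, and the control detects all other alarms. This proves part 1.

In part 2, the control keeps $v=0$ until it stops at the invalid header. No run enters the cycle, so no run accepts. $\Box$

We now allow $\phi$ as a data bit, so that codes become patterns. We write $\text{load}(b)$ for a load with data bit $b$. *Every other instruction below has data bit $\phi$.* For $T\subseteq\mathbb Z_p$, define two program fragments.

- $Pick(T)$ is a select followed by $p$ instructions, which are puts at the addresses in $T$ and skips at the other addresses.
- $Probe(T)$ consists of $p$ instructions, which are tests at the addresses in $T$ and skips at the other addresses.

A completion of $Pick(T)$ adds $T$ to $S$ if its select bit is $1$, and otherwise leaves $S$ unchanged. Probes have the following property.

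> (P) Started with $flag=0$, the fragment $Probe(T)$ has a completion that sets the flag without an alarm iff $T\not\subseteq S$. Its completion by zeros never raises an alarm.

Let $\mathcal T$ be the family of all $\lfloor p/2\rfloor$-element subsets of $\mathbb Z_p$. It has $W(p)$ members, none of which contains another.

**THEOREM 3.5:** Assume ETH. There is an $\varepsilon>0$ such that, for every $k\le\infty$, no algorithm decides whether $distance_2(d,\mathcal A,F_k)=0$ in time $2^{\varepsilon W(m)}n^{O(1)}$, where $m=|\mathcal A|$. This holds even when $\Delta=\{0,1\}$ and all similarity values are $0$ or $1$.

**Proof:** Take a 3-CNF formula with $K>10$ clauses. We may assume that every variable occurs and that no clause contains complementary literals. Let $p$ be the least admissible number with $W(p)\ge K$. One of $p-1$ and $p-2$ is admissible, so $W(p)<4K$. Assign distinct sets $T_C\in\mathcal T$ to the clauses $C$. An *occurrence* of a variable $x$ is a pair $(C,z)$ such that setting $x=z$ makes a literal of $C$ true.

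For an assignment $\sigma$, let $\alpha_\sigma$ be the code of the following program.

1. Execute $\text{load}(1)$, then $Pick(T_C)$ for every clause $C$, and then a check.
2. For each variable $x$, execute $\text{load}(\sigma(x))$, followed by $Probe(T_C)$ and $\text{check}_z$ for each occurrence $(C,z)$ of $x$.

We claim that $\alpha_\sigma$ is an implicant of $L(\mathcal A_p)$ iff $\sigma$ satisfies the formula.

Suppose that $\sigma$ satisfies it and that some completion raises no alarm. Since the first check is passed, some select bit is $1$. Thus $T_C\subseteq S$ from then on, for some clause $C$. Some variable $x$ has the occurrence $(C,\sigma(x))$. The probe for this occurrence starts with $flag=0$. By (P), either the probe or the following $\text{check}_{\sigma(x)}$ raises an alarm, which is a contradiction.

Suppose instead that $\sigma$ falsifies a clause $C$. Set the select bit to $1$ only in $Pick(T_C)$. Then $S=T_C$ and the first check is passed. Consider an occurrence $(C',z)$ of a variable $x$. If $z=\sigma(x)$, then $C'\ne C$ and $T_{C'}\not\subseteq S$, so by (P) the probe can set the flag without an alarm. If $z\ne\sigma(x)$, complete the probe by zeros. This completion raises no alarm, which proves the claim.

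The patterns $\alpha_\sigma$ differ only in the data bits of the loads in step 2. Define $d$ as follows.

- At those data bits, both letters have similarity $1$.
- Where all the $\alpha_\sigma$ have the same letter, that letter has similarity $1$ and the other has similarity $0$.
- Where they have $\phi$, both letters have similarity $0$.

A pattern has cost zero everywhere iff it is $\ge\alpha_\sigma$ for some $\sigma$. By Lemma 2.1 and the claim, the distance is zero iff the formula is satisfiable.

The reduction takes polynomial time. We have $n=O(K\log K)$ and $W(m)\le2^\gamma W(p)<2^{\gamma+2}K$. So an algorithm with $\varepsilon<\delta/2^{\gamma+2}$ would contradict ETH. $\Box$

Since the theorem concerns the value zero, it also excludes approximation within any multiplicative factor in the same time. The next result needs no hypothesis.

**THEOREM 3.6:** For admissible $p$, every complete deterministic automaton for $prime(L(\mathcal A_p))$ has at least $2^{W(W(p))}$ states, and every non-deterministic one has at least $W(W(p))$ states.

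Consequently, in the worst case over automata $\mathcal A$ with $m$ states, the number of states needed for $prime(L(\mathcal A))$ is

- $2^{\Theta(2^m/\sqrt m)}$ for non-deterministic automata and for unambiguous automata;
- $2^{2^{\Theta(2^m/\sqrt m)}}$ for deterministic automata.

These bounds are attained already for $\Delta=\{0,1\}$.

**Proof:** Let $\mathcal G$ consist of the subfamilies of $\mathcal T$ with exactly $\lfloor W(p)/2\rfloor$ members. Then $|\mathcal G|=W(W(p))$.

For $\mathcal E\subseteq\mathcal G$, form a program with one *group* for every $E\in\mathcal E$. The group consists of $\text{load}(0)$ followed by $Pick(T)$ for all $T\in E$. Append skips until the number of instructions is divisible by $p$, and let $x_{\mathcal E}$ be the code.

For $G\in\mathcal G$, form a program that begins with a check and continues, for each $T\in G$, with $Probe(T)$ and another check. Let $y_G$ be its code. We claim that
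$$x_{\mathcal E}\,y_G\text{ is prime}\iff G\notin\mathcal E.\tag{4}$$

In every completion, $e$ and $flag$ remain $0$ throughout $x_{\mathcal E}$, so the first check raises an alarm. The pattern is therefore an implicant. No header symbol can be replaced by $\phi$: flip that symbol, set all data bits to $0$, and apply Lemma 3.4(2).

The only other letters are the data bits of the loads. Replace the one in the group of $E$ by $\phi$. A completion without an alarm must set this bit to $1$, and must also set a select bit of the same group to $1$. Hence it has $T\subseteq S$ for some $T\in E$.

- If $E=G$, then by (P) the fragment $Probe(T)$ or the check after it raises an alarm. So the replacement gives an implicant.
- If $E\ne G$, choose $T\in E\setminus G$. Set the load bit to $1$, and set the select bit to $1$ only in this group's $Pick(T)$. Then $S=T$ contains no member of $G$. By (P), all the probes can be completed so that no alarm occurs. So the replacement does not give an implicant.

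Lemma 2.1(2) now gives (4).

Any two of the $2^{|\mathcal G|}$ prefixes $x_{\mathcal E}$ are distinguished by some suffix $y_G$. This proves the deterministic bound. The non-deterministic bound follows from it by the subset construction.

For large $m$, one of $m-\gamma$ and $m-\gamma-1$ is an admissible $p$, and we pad $\mathcal A_p$ with an unused state if necessary. Then $W(p)=\Theta(W(m))$ and
$$W(W(p))\ge\frac{2^{W(p)}}{W(p)+1}=2^{\Omega(W(m))}.$$
The matching upper bounds are given by the automaton of Lemma 3.1 and its determinization. $\Box$

## 4 Temporal Logic

Formulas are built from atomic propositions, $true$ and $false$ using $\wedge$, $\vee$, $\neg$, $\mathsf X$ (nexttime) and $\mathsf U$ (until). They have the usual meaning on non-empty finite sequences, with $\mathsf Xg$ false at the last position. We abbreviate $true\ \mathsf U\ g$ by $\Diamond g$. The length $\ell$ of a formula is the number of nodes in its syntax tree.

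Let $P_0,\ldots,P_{r-1}$, with $r\ge1$, be the propositions in $f$. As in [Si05], a model of length $n$ is expanded into $rn$ literals. Position $ir+j$ holds $P_j$ or $\neg P_j$, which we write as the bit $1$ or $0$. These bits have similarity values $simval(d_i,P_j)$ and $simval(d_i,\neg P_j)$. The values $semdist_1(d,f,F_k)$ and $semdist_2(d,f,F_k)$ are the two distances to the resulting binary language.

A wild card thus stands for the two literals that can occur at its position. This interprets the definition in [Si05], which formally takes the closure over all $2r$ literals. Read that way, the definition would introduce no wild cards at all when $r\ge2$. Our reading agrees with the statement in [Si05] that propositions absent from $f$ do not affect $semdist_2$.

We call the similarity values *complementary* if $simval(d_i,P_j)+simval(d_i,\neg P_j)=1$ for all $i,j$. This is assumed only where stated.

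**Computing the second semantic distance**

The bound stated for formulas in [Si05] is $O(2^{2^{2\ell}}n^2)$, with $n$ in place of $n^2$ for $k=\infty$. The procedure described there complements an automaton of exponential size twice more, so it appears to justify only a triple exponential bound. The following theorem improves on the stated bound as well.

**THEOREM 4.1:** For each fixed $k\le\infty$, the value $semdist_2(d,f,F_k)$ can be computed in time $2^{O(2^\ell/\sqrt\ell)}\cdot n$.

**Proof:** We adapt the usual translation into alternating automata (see [DV13]) to obtain a monotone machine of period $r$. Let $Q$ be the set of nodes of $f$. Call a node even or odd according to the number of negations strictly above it. An assignment of truth values to the nodes is represented by the set of true even nodes and false odd nodes. The set $Final$ represents the assignment making all nodes false, and $Acc$ consists of the sets containing the root.

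The map $\rho_{j,b}$ performs the following steps in order.

1. If $j=r-1$, all $\mathsf X$ nodes simultaneously take the values of their children.
2. All leaves labelled $P_j$ take the value $b$.
3. If $j=0$, the nodes labelled by constants, Boolean connectives and $\mathsf U$ are recomputed from the leaves upward. A node $g\,\mathsf U\,h$ with old value $u$ receives the value $h\vee(g\wedge u)$.

The maps are applied from right to left. By backward induction on $i$, once the $r$ bits of position $i$ have been processed, every node holds the truth value of its subformula at $i$. So, among sequences of length $rn$, the machine accepts exactly the expanded models. Other lengths do not affect the distance.

Every update is monotone in the set representation. A negation node and its child have opposite parity, so that update copies membership. Every other node has the same parity as its children, so its update is a monotone Boolean function or the dual of one.

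Since $r\le\ell=|Q|$, Lemmas 3.1 and 3.2 give the result. $\Box$

**Lower bounds**

**THEOREM 4.2:** Assume ETH. There is an $\varepsilon>0$ such that neither of the following problems can be solved in time $2^{\varepsilon W(\ell)}n^{O(1)}$, even for formulas with $14$ propositions.

1. For any fixed $k\le\infty$ and similarity values in $\{0,1\}$, not necessarily complementary, decide whether $semdist_2(d,f,F_k)=0$.
2. For any fixed finite $k$ and complementary rational similarity values, decide whether $semdist_2(d,f,F_k)^k$ is at most a given rational number. All the numbers may be restricted to $O(\log n)$ bits.

**Proof:** Take a formula with $K$ clauses, and choose $p$ and the sets $T_C$ as in Theorem 3.5. We use the propositions $R$ and $Val$, together with twelve *frame* propositions. These are $Mask$, $End$, $Cl$, $Lit_0$, $Lit_1$, $Var$ and a duplicate of each.

Put $Val^1=Val$, $Val^0=\neg Val$ and $cover=(\neg Mask\vee R)\ \mathsf U\ End$. Let $f_p$ be the conjunction of two formulas. The first says that each frame proposition always agrees with its duplicate. The second is
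$$\Diamond(R\wedge\mathsf X^p\neg R)\ \vee\ \neg\Diamond(Cl\wedge cover)\ \vee\bigvee_{z=0,1}\Diamond\bigl(Lit_z\wedge cover\wedge(\neg Var\ \mathsf U\ (Var\wedge Val^z))\bigr).\tag{5}$$
Here $\mathsf X^p$ denotes $p$ nested operators. The length of $f_p$ is $\ell=p+O(1)$, so $W(\ell)=O(K)$.

We next specify the intended values of the frame propositions. A *segment for $C$* consists of $p+1$ consecutive positions. $End$ holds at the last of them. $Mask$ holds at those of the first $p$ positions whose index modulo $p$ lies in $T_C$.

The sequence begins with one segment for each clause, marked by $Cl$ at its first position. Then, for each variable $x$, it contains:

- a segment for $C$, marked by $Lit_z$ at its first position, for every occurrence $(C,z)$ of $x$;
- after these segments, one position marked by $Var$, called the position of $x$.

The six frame propositions are false elsewhere, and their duplicates have the same values. The total length is $n=O(K\log K)$.

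For a partial assignment $\sigma$, let $\beta_\sigma$ be the following pattern. It fixes all the frame propositions as intended. It fixes $Val$ to $\sigma(x)$ at the position of each assigned variable $x$. It has $\phi$ everywhere else. We claim that
$$\beta_\sigma\text{ is an implicant}\iff\sigma\text{ makes a literal of every clause true}.\tag{6}$$

Suppose that the right side holds, and take a completion that falsifies the first two disjuncts of (5). Then $cover$ holds at the start of the initial segment for some clause $C$. As the first disjunct is false, $R$ holds at all later positions with residues in $T_C$. So $cover$ also holds at the start of the segment of a true literal of $C$. This makes the last part of (5) true.

Suppose instead that $C$ has no true literal. Extend $\sigma$ to an assignment that falsifies $C$, and complete $Val$ accordingly. Let $R$ hold exactly at the positions with residues in $T_C$. Then $cover$ holds at the start of a segment for $C'$ iff $C'=C$. Every disjunct of (5) is false. This proves (6).

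For part 1, give similarity $1$ to the intended frame literals and to both literals of $Val$ at the positions of variables. Give similarity $0$ to all other literals. The patterns of cost zero are those $\ge\beta_\sigma$ for some total assignment $\sigma$. By Lemma 2.1 and (6), the distance is zero iff the clauses are satisfiable.

For part 2, start from a graph with $K$ edges and use the clause $x\vee y$ for each edge $xy$. Put $\eta=1/(56n)$ and assign the following complementary costs.

- An intended frame literal costs $0$, and its negation costs $1$.
- At the position of a vertex, $Val$ costs $\eta$ and $\neg Val$ costs $1-\eta$.
- Every other literal costs $1/2$.

For a set $Y$ of vertices, write $\beta_Y$ for the pattern of the partial assignment that is $1$ on $Y$ and undefined elsewhere.

Every implicant fixes all $12n$ frame symbols, since otherwise some completion would make a proposition differ from its duplicate. By (6), the implicants with all costs below $1/2$ are therefore exactly the $\beta_Y$ with $Y$ a vertex cover. Such a pattern is prime iff $Y$ is minimal under inclusion. The $k$-th power of its distance is
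$$\frac{|Y|\,\eta^k}{12n+|Y|}.\tag{7}$$
This is less than $\eta^k$ and increases strictly with $|Y|$.

For a pattern with some cost at least $1/2$, the $k$-th power of the distance is at least $2^{-k}/(14n)>\eta^k$. Hence $semdist_2(d,f_p,F_k)^k$ is the value of (7) at a minimum vertex cover. One comparison now decides whether the graph has a cover of a given size.

Both reductions take polynomial time and have $W(\ell)=O(K)$, with a constant independent of $k$. A sufficiently small $\varepsilon$ therefore contradicts ETH. $\Box$

The remaining case is easier.

**LEMMA 4.3:** Suppose that the similarity values are complementary. Let $D=semdist_1(d,f,F_\infty)$ and $D'=semdist_1(d,\neg f,F_\infty)$. Then
$$semdist_2(d,f,F_\infty)=\begin{cases}\max\{0,1-D'\}&\text{if }D'>1/2,\\ \max\{1/2,D\}&\text{otherwise.}\end{cases}$$
This value can be computed in time $2^{O(\ell)}n$.

**Proof:** Let $\theta\ge0$ be real. By Lemma 2.1(3), the distance is at most $\theta$ iff some implicant has all costs at most $\theta$.

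If $\theta\ge1/2$, every position has a bit of cost at most $\theta$. Such an implicant can then be completed without exceeding $\theta$. So it exists iff $D\le\theta$.

If $\theta<1/2$, every position has at most one bit of cost at most $\theta$. Let $\alpha$ fix these bits and have $\phi$ elsewhere. It is the least pattern with all costs at most $\theta$, so the required implicant exists iff $\alpha$ is an implicant. A sequence fails to be a completion of $\alpha$ iff it contains a bit of cost at least $1-\theta$. Thus $\alpha$ is an implicant iff every expanded model of $\neg f$ contains such a bit, that is, iff $D'\ge1-\theta$.

Taking the least feasible $\theta$ gives the formula.

The machine of Theorem 4.1 yields an automaton with $r2^\ell$ states $(j,S)$ and transitions $(j,\rho_{j,b}(S))\to_b(j+1,S)$. Its initial states are the $(0,S)$ with $S\in Acc$, and its final state is $(0,Final)$. Applying Lemma 3.2 to these automata for $f$ and $\neg f$ computes $D$ and $D'$. $\Box$

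## 5 Regular Expressions

Regular expressions are built from the letters of $\Delta$ by union $\vee$, concatenation and star. For an expression $f$ with language $L(f)$, $semdist_2(d,f,F_k)$ is $distance_2(d,L(f),F_k)$. The algorithm of [Si05] for this value is triple exponential in the length $\ell$ of $f$.

**THEOREM 5.1:** For each fixed $k\le\infty$, the value $semdist_2(d,f,F_k)$ can be computed in time $2^{O(2^\ell/\sqrt\ell)}\cdot|\Delta|\cdot n$. Under ETH, there is an $\varepsilon>0$ such that no algorithm decides whether it is zero in time $2^{2^{\varepsilon\ell}}n^{O(1)}$, even for $\Delta=\{0,1\}$.

**Proof:** The position automaton of $f$ accepts $L(f)$, has at most $\ell+1$ states, and can be built in polynomial time [Gl61]. Theorem 3.3 gives the upper bound.

For the lower bound, consider two languages arising from $\mathcal A_p$. The first consists of the sequences accepted within the control. The second consists of the sequences on whose last symbol a run passes from the control into the cycle. Both are regular, non-empty, independent of $p$, and free of the null sequence. Fix expressions $g_1$ and $g_2$ for them.

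With $B=(0\vee1)$, the language $L(\mathcal A_p)$ is described by
$$g_1\ \vee\ g_2\,B^{p-3}\,(B^p)^*\,111\,B^*.$$
With the powers written out, this has length $\ell=O(p)$. In the reduction of Theorem 3.5, a sufficiently small $\varepsilon$ gives $2^{\varepsilon\ell}\le2^{p/2}=o(K)$. The assumed algorithm would then contradict ETH. $\Box$

## 6 Related Work

The distance measures, and the plan of computing $distance_2$ through an automaton for the prime patterns, are due to Sistla [Si05].

The closest work on automaton size is by Karandikar, Niewerth and Schnoebelen [KNS16]. They bound the size of automata for the subword and superword interiors of a regular language by the number of up-sets on the state set. They also prove double exponential lower bounds over alphabets of exponential size. The language $closure(L)$ is an interior of a similar kind, and counting up-sets in Lemma 3.1 follows their idea. Together with Lemma 2.1(3), that idea already gives the case $k=\infty$ of Theorem 3.3. The finite norms additionally need the primality test (3).

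Combining a left-to-right summary with a right-to-left summary is the principle of Schützenberger's bimachines [Sc61]. Using the active states of an automaton as the memory of a program is also an established technique; see, for example, [G+17]. For decision diagrams, exponential growth under a single operation on set families is proved in [NND24]. Theorem 3.6 shows such growth on top of two further exponentials, for the prime patterns of a binary automaton.

Lemma 3.2 applies known methods. Parametric search for ratios is due to Megiddo [Me79]. Linear time versions were obtained by Frederickson for paths and trees (see [FZ17]), and by Fernández-Baca and Slutzki [FS97] for graphs of bounded tree-width.

Prime patterns also occur as minimal explanations of why a given sequence is accepted. They are studied for finite automata in [CIS26], for temporal logic on finite sequences in [FIR26], and for reactive systems on infinite sequences in [FR26]. Those papers explain one given sequence, whereas $distance_2$ minimizes a normalized cost over all prime patterns of a given length. The use of distances to both a formula and its negation in Lemma 4.3 resembles the robustness degree of Fainekos and Pappas [FP09].

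## 7 Conclusions and Discussion

For every fixed norm and alphabet, the second semantic distance to an automaton with $m$ states can be computed with $2^{O(2^m/\sqrt m)}n$ arithmetic operations. Under ETH, the order of this exponent is optimal among algorithms polynomial in $n$. The same holds for temporal formulas as interpreted in Section 4, except that complementary similarity values make the infinite norm single exponential.

Two gaps remain. We have not determined the constant factor in the exponent, and the constant in our lower bounds is very small. For regular expressions, the bounds $2^{2^{\Omega(\ell)}}$ and $2^{O(2^\ell/\sqrt\ell)}$ settle the number of exponentials under ETH, but leave the base of the inner exponential open.
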